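\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\Cco}{C_{\mathrm{co}}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Feedback Achieves the Cooperative Capacity of Full-Row-Rank Gaussian Broadcast Channels with Independent Noises Above a Finite Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-receiver Gaussian vector broadcast channel with noiseless output feedback is studied through the duality between linear quadratic Gaussian control and Kalman prediction. For independent noises and any channel matrix of full row rank, the feedback sum capacity is shown to equal the capacity with fully cooperating receivers at every power above an explicit, channel-dependent threshold. The same holds when the noise correlations are weak compared with the coupling between the receivers. For single-antenna receivers with nonzero channels and independent noises, the rank condition is necessary, and in the worst case the required signal-to-noise ratio grows at least linearly in $k$. For two receivers with equally many antennas, independent noises, and a generic channel matrix of full row rank, the entire feedback capacity region is determined at all sufficiently large powers. For two single-antenna receivers, a necessary and sufficient condition for full cooperation is given at every power and for every nonsingular noise covariance.
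\end{abstract}

\section{Introduction}

Consider a sender with $t$ antennas that has an independent message for each of $k$ receivers, reaches them over an additive white Gaussian noise (AWGN) broadcast channel (BC), and learns all their outputs through feedback. If the receivers could pool their outputs, the channel would become a point-to-point vector channel. The capacity of that channel, which we call the {\it cooperative capacity}, bounds the sum rate with or without feedback. For $t=1$, Ardestanizadeh, Minero, and Franceschetti~\cite{AMF} derived a code from linear quadratic Gaussian (LQG) control whose sum rate, for independent noises of equal variance, approaches the cooperative capacity as the power grows. They read this gain as cooperation that feedback creates among separated receivers. This raises the question of when feedback can replace cooperation with no loss at all.

In this paper we show that it can, for any number of receivers, and thereby obtain the exact feedback sum capacity of a large class of channels that are not degraded. The power of the LQG code is a linear function of the error covariance of a Kalman predictor, and the code of~\cite{AMF} corresponds to predicting $k$ pure exponentials. We replace the exponentials by independent autoregressive processes. Their coefficients are chosen one time step at a time, so that the error covariance is held exactly at the water-filling matrix.

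First, we consider independent noises and a channel matrix of full row rank. We show that the feedback sum capacity equals the cooperative capacity once the signal-to-noise ratio (SNR) of the weakest eigenmode is at least $30k^3\beta$. Here $\beta$ is an explicit, scale-invariant function of the channel matrix (Theorem~\ref{thm:main}). The theorem also covers weakly correlated noises.

Next, we show that neither the rank condition nor a threshold growing with $k$ can be avoided, even by nonlinear codes. If the rows of the channel matrix are nonzero and linearly dependent, and the noises are independent, equality fails at all large powers (Theorem~\ref{thm:rank}). For every $s<k-1$, it also fails on some full-rank channel all of whose eigenmodes have SNR above $s$ (Theorem~\ref{thm:growth}).

We then turn to two receivers. When each has $m$ antennas, the noises are independent, and the channel matrix is generic and of full row rank, we determine the whole capacity region at all large powers (Theorem~\ref{thm:region}). When each has one antenna, we decide for every power and every nonsingular noise covariance whether the cooperative capacity is achievable (Theorem~\ref{thm:iff}).

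Finally, we place these results among earlier ones. Without feedback, the capacity region of the vector BC is known~\cite{VJG,VT,WSS}, and the sum capacity equals the cooperative capacity for a least favorable noise correlation~\cite{VJG,VT}. For independent noises and full row rank, Caire and Shamai~\cite{CS} showed that the gap to the cooperative capacity vanishes as the power tends to infinity. In that case our contribution is that feedback closes the gap at finite power. With correlated noises the gain from feedback need not vanish (Example~\ref{ex:corr}).

Feedback does not help on physically degraded channels~\cite{EG,RP}. This fact underlies the outer bound of Ozarow and Leung~\cite{OL}, which we use. For $t=1$, linear codes were given in~\cite{OL,Kramer,Elia,AMF}, and Gastpar et al.~\cite{GLSW} attained the cooperative capacity in the high-power limit for two receivers with partially correlated noises.

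The closest work is that of Belhadj Amor, Steinberg, and Wigger~\cite{BSW}. They proved that, for independent noises, linear feedback codes achieve the same rates on the BC and on its dual multiple access channel (MAC). Combined with the two-sender MAC results of Ozarow~\cite{Ozarow} and of Jafar and Goldsmith~\cite{JG}, this shows that the region in Theorem~\ref{thm:region} is achievable, and optimal among linear codes, when $m=1$. For more senders, the MAC feedback sum capacity is known in the symmetric scalar case~\cite{Kramer,SGK}. The idea of correlating the inputs through past estimation errors is taken from~\cite{Ozarow,Kramer}.

Section~\ref{sec:def} sets up the problem, and Section~\ref{sec:lqg} derives codes from predictors. Section~\ref{sec:main} proves the main theorem and Section~\ref{sec:limits} its two converses. Section~\ref{sec:two} treats two receivers, and Section~\ref{sec:con} lists what remains open.

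\section{Definitions}\label{sec:def}

All quantities are real and logarithms are natural. We write $A'$ for the transpose, $\|A\|$ for the spectral norm, and $|x|$ for the Euclidean norm. The channel outputs at time $i$ are
\begin{equation}\label{eq:channel}
Y_i=HX_i+Z_i,\qquad Z_i\sim\N(0,K_z)\ \text{i.i.d.}
\end{equation}
Here $H$ is a $k\times t$ matrix without zero rows, $k\ge2$, and $K_z\succ0$ has unit diagonal. Receiver $j$ observes the coordinate $Y_{ji}$. In Section~\ref{sec:lqg}, Lemma~\ref{lem:two}, and Theorem~\ref{thm:region}, a receiver may instead observe a block of coordinates, and $H_j$ denotes its rows of $H$. We put $G=HH'$.

\begin{defn}
A code of length $n$ and rates $(R_1,\ldots,R_k)$ consists of
\begin{enumerate}
\item independent messages $M_j$, uniform on $\{1,\ldots,\lceil e^{nR_j}\rceil\}$ and independent of the noise,
\item an encoder that computes $X_i$ from the messages and $Y^{i-1}$, and
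\item for each $j$, a decoder that estimates $M_j$ from $Y_j^n$.
\end{enumerate}
\end{defn}

A rate vector is achievable with power $P>0$ if some sequence of codes has vanishing error probability and $\limsup_n\frac1n\sum_i\E|X_i|^2\le P$. The closure of the achievable set is the capacity region $\Cr(P)$, and its largest sum rate is the sum capacity $C(P)$. By time sharing, $\Cr(P)$ is convex and continuous in $P$.

\begin{defn}
The cooperative capacity is
\begin{equation}\label{eq:coop}
\Cco(P)=\max_{Q\succeq0,\ \tr(K_zQ)\le P}f(Q),\qquad f(Q):=\half\log\det(I+GQ).
\end{equation}
\end{defn}

This is the capacity of the point-to-point channel from $X$ to $Y$, because $K_z^{-1/2}H$ and its transpose have the same nonzero singular values. Hence $C(P)\le\Cco(P)$. The maximizer $Q^*$ is unique: $K_z^{1/2}Q^*K_z^{1/2}$ is obtained by water filling over the nonzero eigenvalues of $K_z^{-1/2}GK_z^{-1/2}$. With water level $\nu$, the eigenmode with eigenvalue $g$ has SNR $(\nu g-1)^+$.

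Suppose the coordinates are split into two blocks. We denote by $Q_{1|2}$ the covariance of the first block of an $\N(0,Q)$ vector given the second. It is the largest matrix $S$ with $Q\succeq\diag(S,0)$. The function
\[
f_1(Q):=\half\log\det(I+G_{11}Q_{1|2})
\]
is concave and upper semicontinuous. In general, $f_j$ denotes this function when the first block belongs to receiver $j$.

We use the following published result on channels without feedback.

\begin{fact}[\cite{VJG,VT,WSS}]\label{fact:bc}
Consider a vector BC without feedback and with power $P$, in which receiver $j$ observes $H_jX$ in Gaussian noise of covariance $\Omega_j\succ0$. Its capacity region consists of the nonnegative rate vectors for which there are $S_j\succeq0$ with $\sum_j\tr(\Omega_jS_j)\le P$ and
\[
\sum_{j\in J}R_j\le\half\log\det\Big(I+\sum_{j\in J}H_j'S_jH_j\Big)\quad\text{for every set $J$ of receivers.}
\]
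\end{fact}

\section{LQG Approach: From Predictors to Codes}\label{sec:lqg}

\subsection{Code Design Based on a Prediction Problem}

Assign to receiver $j$ a zero-mean Gaussian process $F_{j1},F_{j2},\ldots$, with one component for each of its antennas. The processes of different receivers must be {\it independent}, but need not be stationary or stable. Let $F_{(i)}$ stack their values at time $i$. An observer sees
\[
O_i=H'F_{(i)}+N_i,\qquad N_i\sim\N(0,I)\ \text{i.i.d.},
\]
where the $N_i$ are independent of the processes. It predicts $F_{(i)}$ with error covariance $Q^{(i)}:=\Cov(F_{(i)}\,|\,O^{i-1})$.

\begin{lem}\label{lem:code}
For every $n$, the rates $R_j=\frac1nI(F_j^n;O^n\,|\,F_{j+1}^n,\ldots,F_k^n)$ lie in $\Cr(P)$ for
\[
P=\frac1n\sum_{i=1}^n\tr(K_zQ^{(i)}).
\]
Their sum is $\frac1n\sum_{i=1}^nf(Q^{(i)})$.
\end{lem}

\begin{IEEEproof}
Stack all vectors over $i=1,\ldots,n$, and let $\bH=I_n\otimes H$ and $\bK=I_n\otimes K_z$. The vector of predictions is $LO^n$, where $L$ is strictly block lower triangular. With $T=I-L\bH'$, the vector of prediction errors is $TF^n-LN^n$. Let $T_j$ be the columns of $T$ that belong to receiver $j$, and let $S_j=\Cov(F_j^n)$. By independence,
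\begin{equation}\label{eq:energy}
nP=\sum_j\tr(T_j'\bK T_jS_j)+\tr(L'\bK L).
\end{equation}

Now use the BC $n$ times, labeling the uses in the reverse order $n,n-1,\ldots,1$, and send
\[
X^n=U-L'Z^n,
\]
where $U$ depends only on the messages. Since $L'$ is strictly block upper triangular, each input involves only noises that the sender has already learned from the feedback. The energy spent is $\E|U|^2+\tr(L'\bK L)$, and the outputs are $Y^n=\bH U+T'Z^n$.

Repeating this block creates a memoryless vector BC with input $U$. In it, receiver $j$ has noise covariance $\Omega_j=T_j'\bK T_j$, which is positive definite because $T$ is invertible. Apply Fact~\ref{fact:bc} with the matrices $S_j$. By~\eqref{eq:energy} the total energy per block is $nP$. The bound for a set $J$ is $I(F_J^n;O^n|F_{J^c}^n)$, and the numbers $nR_j$ satisfy these bounds by the chain rule and independence. Their sum is
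\[
I(F^n;O^n)=\sum_i\big[h(O_i|O^{i-1})-h(N_i)\big]=\sum_if(Q^{(i)}).
\]
\end{IEEEproof}

\begin{remark}
For $K_z=I$ this is the transposition argument of~\cite{BSW}. For $H=(1,\ldots,1)'$ and $F_{j(i+1)}=a_jF_{ji}$, the steady-state equation for $Q^{(i)}$ is the Riccati equation of the LQG code, and the expression for $P$ becomes the power formula in~\cite[Theorem~1]{AMF}.
\end{remark}

\subsection{An Outer Bound in the Same Variables}

The Ozarow--Leung bound can be written in terms of the same matrix $Q$.

\begin{lem}\label{lem:outer}
Split the receivers into two groups, and let $R_1$ and $R_2$ be the sum rates of the groups at a point of $\Cr(P)$. Then, for $0\le\theta\le1$,
\begin{equation}\label{eq:outer}
R_1+\theta R_2\le\max_{Q\succeq0,\ \tr(K_zQ)\le P}\big[(1-\theta)f_1(Q)+\theta f(Q)\big].
\end{equation}
\end{lem}

\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

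\section{Independent or Weakly Correlated Noises: Full Cooperation}\label{sec:main}

In this section $\rank H=k$. Let $W=G^{-1}$ and $w=\|W\|$, and write $W=W_d+W_o$, where $W_d$ is the diagonal part. Let $\omega$ be the smallest modulus of a nonzero entry of $W_o$, and define
\[
\beta=\frac{\|W_o\|}{\omega}\ge1,\qquad\tau=30k^3\beta w,\qquad\nu=\frac{P+\tr(K_zW)}{k}.
\]
If $W_o=0$ we put $\beta=1$.

\begin{thm}\label{thm:main}
Let $\rank H=k$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $K_z=I$ and $\nu\ge\tau+w$;
\item[(b)] $|(K_z^{-1})_{jl}|\le|W_{jl}|/(2\tau)$ for all $j\ne l$, and $\nu\ge3\tau$.
\end{enumerate}
Then
\begin{equation}\label{eq:capacity}
C(P)=\Cco(P)=\frac k2\log\frac{P+\tr(K_zW)}{k}-\half\log\det(K_zW).
\end{equation}
In both cases the condition on $\nu$ holds whenever $P\ge3k\tau$.
\end{thm}

\begin{remark}
Condition (a) says that the SNR $\nu/w-1$ of the weakest eigenmode is at least $30k^3\beta$. Under (a), $Q^*=\nu I-W$, whereas by Fact~\ref{fact:bc} the sum capacity without feedback is the maximum of $f$ over diagonal $Q$. Feedback is therefore needed to reach~\eqref{eq:capacity} unless the rows of $H$ are orthogonal. The theorem also applies to receivers with several antennas, by treating each antenna as a receiver.
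\end{remark}

The proof rests on the following lemma, which realizes a prescribed matrix as a prediction error covariance.

\begin{lem}\label{lem:realize}
Let $\kappa\ge1$, and let $Q$ be a symmetric matrix with
\[
|Q_{jl}|\le\kappa|W_{jl}|\quad(j\ne l),\qquad Q_{jj}\ge\kappa\tau.
\]
Then there are independent Gaussian processes with $Q^{(i)}=Q$ for all $i>\ell:=5k(k-1)/2$.
\end{lem}

\begin{IEEEproof}
We construct processes of the form
\[
F_{ji}=c_{ji}'\,(F_{j(i-\ell)},\ldots,F_{j(i-1)})'+V_{ji},
\]
with deterministic $c_{ji}\in\mathbb{R}^\ell$ and independent $V_{ji}\sim\N(0,v_{ji})$. We maintain the bounds
\begin{equation}\label{eq:invariant}
|c_{ji}|^2\le2\kappa(k-1),\qquad v_{ji}\ge v:=15k^2(2k-1)\kappa\beta w.
\end{equation}
For $i\le\ell$ take $c_{ji}=0$ and $v_{ji}=Q_{jj}$. If $W_o=0$, then $Q$ is diagonal and this choice works for all $i$. Assume therefore that $W_o\ne0$, and that the processes have been defined up to a time $n\ge\ell$.

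{\it Step 1: The prior precision is small.} Let $D_j=\Cov(F_j^n)^{-1}$. For $x\in\mathbb{R}^n$,
\[
x'D_jx=\sum_{i=1}^n\frac{\big(x_i-c_{ji}'(x_{i-\ell},\ldots,x_{i-1})'\big)^2}{v_{ji}}
\le\frac{(1+2\kappa(k-1))(\ell+1)}{v}\,|x|^2.
\]
This follows from the Cauchy--Schwarz inequality, since each coordinate of $x$ occurs in at most $\ell+1$ terms. We have $1+2\kappa(k-1)\le\kappa(2k-1)$ and $\ell+1\le5k^2/2$. The matrix $D=\Cov(F^n)^{-1}$ is the direct sum of the $D_j$, so
\begin{equation}\label{eq:Dnorm}
w\|D\|\le d:=\frac1{6\beta}\le\frac16.
\end{equation}

{\it Step 2: The posterior covariance is close to $W$.} Let $\bW$, $\bW_d$, $\bW_o$ be the Kronecker products of $I_n$ with $W$, $W_d$, $W_o$. Then
\[
\Pi:=\Cov(F^n|O^n)=(D+\bW^{-1})^{-1}\preceq\bW.
\]
The matrix $\Pi_d=(D+\bW_d^{-1})^{-1}$ has no entries linking distinct receivers. From $(I+\bW D)\Pi=\bW$ and $\Pi_d(I+D\bW_d)=\bW_d$ we obtain
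\[
\Pi-\Pi_d=(I+\bW D)^{-1}\,\bW_o\,(I+D\bW_d)^{-1}.
\]
By~\eqref{eq:Dnorm} and the Neumann series,
\[
\|\Pi-\Pi_d-\bW_o\|\le\big((1-d)^{-2}-1\big)\|W_o\|\le3d\|W_o\|=\omega/2.
\]
Let $\Pi_{jl}$ be the $\ell\times\ell$ block of $\Pi$ that links the last $\ell$ values of processes $j$ and $l$. We have shown that
\begin{equation}\label{eq:blocks}
\|\Pi_{jl}-W_{jl}I\|\le\omega/2\quad(j\ne l),\qquad\|\Pi_{jj}\|\le w.
\end{equation}

{\it Step 3: Each pair of receivers gets its own direction.} Call $e=\{j,l\}$ an edge if $j\ne l$ and $W_{jl}\ne0$. Go through the edges in any order, and choose unit vectors $x_e\in\mathbb{R}^\ell$ such that, for every earlier edge $\tilde e$,
\begin{equation}\label{eq:orth}
x_e'x_{\tilde e}=0,\qquad x_e'\Pi_{jl}x_{\tilde e}=0\quad(j\in e,\ l\in\tilde e).
\end{equation}
There are five homogeneous linear equations for each earlier edge, hence fewer than $\ell$ in all, so $x_e$ exists. Since $\Pi_{lj}=\Pi_{jl}'$, the relations~\eqref{eq:orth} hold for any two distinct edges in either order.

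For $e=\{j,l\}$ put $p_e=x_e'\Pi_{jl}x_e$. By~\eqref{eq:blocks}, $|p_e|\ge|W_{jl}|/2$. Choose real numbers $a_{je}$ and $a_{le}$ of equal modulus with $a_{je}a_{le}=Q_{jl}/p_e$. Their squares are at most $2\kappa$. Define the coefficients for time $n+1$ by
\[
c_j=\sum_{e\ni j}a_{je}x_e,\qquad v_j=Q_{jj}-c_j'\Pi_{jj}c_j.
\]
Then $|c_j|^2\le2\kappa(k-1)$ and $v_j\ge30k^3\kappa\beta w-2\kappa(k-1)w\ge v$. Thus~\eqref{eq:invariant} is preserved.

It remains to compute $Q^{(n+1)}$. Its diagonal entries are $c_j'\Pi_{jj}c_j+v_j=Q_{jj}$. For $j\ne l$ its entry is $c_j'\Pi_{jl}c_l$, and by~\eqref{eq:orth} all terms that involve two distinct edges vanish. If $e=\{j,l\}$ is an edge, the remaining term is $a_{je}a_{le}p_e=Q_{jl}$. Otherwise no term remains, and $Q_{jl}=0$ by hypothesis. Hence $Q^{(n+1)}=Q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Every $Q$ that is feasible in~\eqref{eq:coop} has $\tr(K_z(W+Q))\le k\nu$. The inequality of arithmetic and geometric means gives
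\[
2f(Q)=\log\det\big(K_z(W+Q)\big)-\log\det(K_zW)\le k\log\nu-\log\det(K_zW).
\]
So $\Cco(P)$ is at most the right side of~\eqref{eq:capacity}.

Now take $Q=\nu K_z^{-1}-W$, which has $\tr(K_zQ)=P$ and attains equality above. Since $K_z$ has unit diagonal, $(K_z^{-1})_{jj}\ge1$, and so $Q_{jj}\ge\nu-w$. In case (a), Lemma~\ref{lem:realize} applies with $\kappa=1$. In case (b), it applies with $\kappa=1+\nu/(2\tau)$, because $\kappa\tau=\tau+\nu/2\le\nu-w$. Apply Lemma~\ref{lem:code} to the resulting processes and let $n\to\infty$. The power tends to $P$, and the sum rate tends to the right side of~\eqref{eq:capacity}.
\end{IEEEproof}

\subsection{Comparison with the Multiple Access Channel}

Consider the $k$-sender MAC $Y=H'X+N$ with $N\sim\N(0,I)$, $\rank H=k$, feedback to all senders, and individual powers $P_j\ge\tau$. Its feedback sum capacity is
\begin{equation}\label{eq:mac}
\half\sum_{j=1}^k\log(P_j+W_{jj})-\half\log\det W.
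\end{equation}
Indeed, the cut-set bound is the maximum of $f(Q)$ subject to $Q_{jj}\le P_j$, which is at most~\eqref{eq:mac} by Hadamard's inequality.

For achievability, apply Lemma~\ref{lem:realize} to $Q=\diag(P_j+W_{jj})-W$. Sender $j$ transmits $F_{ji}$ minus its prediction from $O^{i-1}$. All terminals can recover $O^i$ recursively from $Y^i$. Independent random codebooks, with blocks drawn from the laws of the $F_j^n$, achieve the sum rate $\frac1nI(F^n;O^n)$, which tends to~\eqref{eq:mac}. By the law of large numbers, the power of sender $j$ tends to $Q_{jj}=P_j$.

With $P_j=\nu-W_{jj}$, expression~\eqref{eq:mac} equals~\eqref{eq:capacity}. Thus, under condition (a) and a common sum power, the equality of MAC and BC sum rates found for linear codes in~\cite{AMF,BSW} holds for the sum capacities themselves.

\section{Independent Noises: Limits to Cooperation}\label{sec:limits}

\subsection{The Rank Condition}

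\begin{thm}\label{thm:rank}
If $K_z=I$ and $\rank H<k$, then $C(P)<\Cco(P)$ for all sufficiently large $P$.
\end{thm}

The proof uses the following necessary condition, which holds for every $K_z\succ0$.

\begin{lem}\label{lem:face}
If a point of $\Cr(P)$ has sum rate $\Cco(P)$, then $R_j\le f_j(Q^*)$ for every $j$.
\end{lem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:outer} with receiver $j$ as the first group and $0<\theta<1$. A maximizer $Q_\theta$ satisfies
\[
(1-\theta)\big(f_j(Q_\theta)-R_j\big)\ge\theta\big(\Cco(P)-f(Q_\theta)\big)\ge0.
\]
Hence $f_j(Q_\theta)\ge R_j$, and $f(Q_\theta)\to\Cco(P)$ as $\theta\to1$. By compactness and the uniqueness of $Q^*$, we have $Q_\theta\to Q^*$. The claim follows from the upper semicontinuity of $f_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
Let $J$ be the set of $j$ for which the coordinate vector $e_j$ lies in the range of $H$. Then $|J|<\rank H$. Otherwise these vectors would span the range, and the rows outside $J$ would be zero.

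If $f_j(Q^*)>0$, then $e_j$ lies in the range of $Q^*$, which is contained in that of $H$. By Lemma~\ref{lem:face}, a point with sum rate $\Cco(P)$ therefore has $R_j=0$ outside $J$. The single-receiver bounds limit its sum rate to $\frac{|J|}2\log P+O(1)$. But $\Cco(P)=\frac{\rank H}2\log P+O(1)$.
\end{IEEEproof}

\subsection{Growth of the Threshold with the Number of Receivers}

\begin{thm}\label{thm:growth}
Let $K_z=I$ and $0<s<k-1$. There are an invertible $k\times k$ matrix $H$ and a power $P$ such that every eigenmode has SNR greater than $s$, and yet $C(P)<\Cco(P)$.
\end{thm}

The idea is that, on a weakly coupled channel, an optimal code lets each receiver recover almost all of its own noise. The independent noises are then nearly local functions of correlated outputs, and this is impossible at low SNR.

We need Lieb's form of the entropy power inequality~\cite{Lieb} for vectors that are only nearly independent. Write
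\[
\TC(V_1,\ldots,V_r|S)=\sum_ah(V_a|S)-h(V_1,\ldots,V_r|S).
\]
This is the relative entropy between the conditional joint law and the product of its marginals.

\begin{lem}\label{lem:epi}
Let $V_1,\ldots,V_r$ be random vectors in $\mathbb{R}^n$ with finite second moments and finite joint entropy given $S$. Let $p_a>0$ sum to one, and let $0<\eta<1$. Then
\[
h\Big(\sum_a\sqrt{p_a}\,V_a\,\Big|\,S\Big)\ge\sum_ap_ah(V_a|S)-\frac{\TC(V_1,\ldots,V_r|S)}{\eta}-\frac{n\eta}2.
\]
In particular, if $\TC(V_1,\ldots,V_r|S)=o(n)$, the last two terms can be made $o(n)$.
\end{lem}

\begin{IEEEproof}
See Appendix~\ref{app:epi}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:growth}]
Fix $\lambda\in(1+s,k)$, and then $\sigma>0$ with $k\sigma^2>\lambda(1+\sigma^2)$. For small $\rho>0$ let
\[
G=\lambda\big((1-\rho)I+\rho\mathbf{1}\mathbf{1}'\big),\qquad H=G^{1/2},\qquad P=k-\tr G^{-1}.
\]
The water level is $1$, every eigenmode has SNR at least $\lambda(1-\rho)-1>s$, and $\Cco(P)=\half\log\det G$.

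Suppose that $C(P)=\Cco(P)$. Take codes with vanishing error probability, power at most $P+o(1)$, and sum rate tending to $\Cco(P)$. Below, $n\to\infty$ with $\rho$ fixed. Bounds of the form $O(\rho)$ and $O(\rho^2)$ hold for large $n$, with constants that depend only on $k$, $\lambda$, and $\sigma$. We drop the superscript $n$ on sequences.

{\it Step 1: The outputs are nearly i.i.d.\ Gaussian.} Fano's inequality gives $h(Y)\ge\frac n2\log\det(2\pi eG)-o(n)$. Also $\E[Y_i'G^{-1}Y_i]=\E|X_i|^2+\tr G^{-1}$, whose time average is at most $k+o(1)$. Hence the relative entropy of $Y$ with respect to $\N(0,G)^{\otimes n}$ is $o(n)$. By the maximum entropy property, the time-averaged second-moment matrix of $Y_i$ tends to $G$.

Under $\N(0,G)$, the coordinates are conditionally independent given a standard Gaussian factor that has correlation $\sqrt\rho$ with each of them. Given the coordinates, this factor is Gaussian with mean $\gamma$ times their sum, where
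\[
\gamma=\frac{\sqrt{\rho/\lambda}}{1+(k-1)\rho}.
\]
Generate a sequence $\Xi$ from the actual outputs by applying this conditional law at each time. Then $(\Xi,Y)$ is within relative entropy $o(n)$ of the i.i.d.\ Gaussian model, and it has the same limiting second moments.

{\it Step 2: Each receiver nearly knows its noise.} Put $\hat Z_{ji}=\E[Z_{ji}|M_j,Y_j^i]$ and $\Delta_{ji}=Z_{ji}-\hat Z_{ji}$. In unit Gaussian noise, the minimum mean square error is at most twice the mutual information. This holds because the error decreases with the SNR and is twice the derivative of the information~\cite{GSV}. Applying it at time $i$, given $(M_j,Y_j^{i-1})$, and then Fano's inequality, we get
\[
\half\sum_j\E|\Delta_j|^2\le\sum_j\big[h(Y_j|M_j)-h(Z_j)\big]\le\frac n2\log\frac{\lambda^k}{\det G}+o(n)=nO(\rho^2).
\]
For $l\ne j$, the noise $Z_{ji}$ is independent of $(Z_{li},Y_{li},\Delta_{li})$. Therefore
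\begin{align}
\E|\hat Z_j|^2&=n-\E|\Delta_j|^2,&\E[\hat Z_j'\hat Z_l]&=\E[\Delta_j'\Delta_l]=nO(\rho^2),\label{eq:mom1}\\
\E[\hat Z_j'Y_j]&=n,&\E[\hat Z_j'Y_l]&=-\E[\Delta_j'Y_l]=nO(\rho).\label{eq:mom2}
\end{align}

Let $U_j$ be $\hat Z_j$ plus fresh $\N(0,\sigma^2I)$ noise, independent across $j$. Put $h_0=\frac n2\log(2\pi e(1+\sigma^2))$. Adding the same fresh noise to $Z_j$ gives an $\N(0,(1+\sigma^2)I)$ vector. By convexity, the relative entropy of $U_j$ with respect to this law is at most $\E|\Delta_j|^2/(2\sigma^2)$. Together with~\eqref{eq:mom1}, this gives
\begin{equation}\label{eq:hU}
h(U_j)\ge h_0-nO(\rho^2).
\end{equation}

{\it Step 3: One estimate says little about $\Xi$.} Write $\Xi=\sqrt\rho\,V_1+\sqrt{1-\rho}\,V_2$ with $V_1=Y_j/\sqrt\lambda$. In the Gaussian model, $V_1$ and $V_2$ are independent and standard. By Step 1, $I(V_1;V_2)=o(n)$, and each of $h(V_1)$, $h(V_2)$, $h(\Xi)$ equals $\frac n2\log(2\pi e)+o(n)$. Since $U_j$ is generated from $(M_j,Y_j)$,
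\[
I(V_1,U_j;V_2)\le I(V_1;V_2)+H(M_j|Y_j)=o(n).
\]
Lemma~\ref{lem:epi} with $S=U_j$ now yields
\begin{equation}\label{eq:sdpi}
I(\Xi;U_j)\le\rho\,I(V_1;U_j)+o(n)\le\rho\,I(\hat Z_j;U_j)+o(n)\le\frac{n\rho}{2\sigma^2}+o(n).
\end{equation}

{\it Step 4: The sum of the estimates says too much.} By data processing and Step 1,
\[
\TC(U_1,\ldots,U_k|\Xi)\le\TC(Y_1,\ldots,Y_k|\Xi)+\sum_jH(M_j|Y_j)=o(n).
\]
Let $\bar U=k^{-1/2}\sum_jU_j$. Lemma~\ref{lem:epi}, with~\eqref{eq:hU} and~\eqref{eq:sdpi}, gives
\[
h(\bar U|\Xi)\ge h_0-\frac{n\rho}{2\sigma^2}-nO(\rho^2).
\]
On the other hand, by~\eqref{eq:mom1} and~\eqref{eq:mom2},
\[
\E|\bar U|^2=n\big(1+\sigma^2+O(\rho^2)\big),\qquad\E[\bar U'\Xi]=n\sqrt{k\rho/\lambda}\,\big(1+O(\rho)\big).
\]
Subtracting the best multiple of $\Xi$ from $\bar U$ leaves a mean square of $1+\sigma^2-k\rho/\lambda+O(\rho^2)$ per coordinate. Hence
\[
h(\bar U|\Xi)\le h_0-\frac{nk\rho}{2\lambda(1+\sigma^2)}+nO(\rho^2).
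\]
The two bounds imply $k/(\lambda(1+\sigma^2))\le1/\sigma^2+O(\rho)$. For small $\rho$ this contradicts the choice of $\sigma$.
\end{IEEEproof}

\section{Two Receivers: Capacity Region and Correlated Noises}\label{sec:two}

Let $F=(F_1,F_2)\sim\N(0,Q)$ and $O=H'F+N$, with $N\sim\N(0,I)$ independent of $F$. Put $Q^+=\Cov(F|O)$. Let $\rho_1(Q)\ge\rho_2(Q)\ge\cdots$ be the canonical correlations between $F_1$ and $F_2$, padded with zeros. If $\rho_1(Q)<1$, the chain rule gives
\begin{equation}\label{eq:balance}
f_1(Q)+f_2(Q)-f(Q)=I(F_1;F_2|O)-I(F_1;F_2)=\half\sum_r\log\frac{1-\rho_r(Q)^2}{1-\rho_r(Q^+)^2}.
\end{equation}
Both results of this section use the following matrix version of Ozarow's construction~\cite{Ozarow}.

\begin{lem}\label{lem:two}
Let $G\succ0$, $\rho_1(Q)<1$, and $\rho_r(Q)\le\rho_r(Q^+)$ for all $r$. Then $(f_1(Q),f(Q)-f_1(Q))\in\Cr(\tr(K_zQ))$.
\end{lem}

\begin{IEEEproof}
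Since $\rho_1(Q)<1$, the range of $Q$ is the product of the ranges of $Q_{11}$ and $Q_{22}$. We work on this range. There $Q^+=(Q^{-1}+\bar G)^{-1}$, where $\bar G\succ0$ is the compression of $G$.

Let $\Phi_j$ and $\Phi_j^+$ be the invertible maps from the canonical coordinates of $Q$ and $Q^+$ to block $j$. Put $\alpha_r=\rho_r(Q)/\rho_r(Q^+)\in[0,1]$, with $0/0=0$. Define
\[
F_{1(i+1)}=\Phi_1\diag(\alpha_r)(\Phi_1^+)^{-1}F_{1i}+V_i,\qquad F_{2(i+1)}=\Phi_2(\Phi_2^+)^{-1}F_{2i},
\]
where the $V_i$ are i.i.d.\ Gaussian with covariance $\Phi_1\diag(1-\alpha_r^2)\Phi_1'$. With $A$ the block-diagonal transition matrix,
\[
Q^{(i+1)}=A(Q^{(i)})^+A'+\diag(\Cov V_i,0).
\]
This recursion is monotone, and $Q$ is a fixed point by construction.

Start the two processes independently, with $Q^{(1)}=2\diag(Q_{11},Q_{22})$. Then $Q\preceq Q^{(1)}\preceq Q/(1-\delta)$ for some $\delta<1$. Choose $\epsilon>0$ with $\bar G\succeq\epsilon(Q^{-1}+\bar G)$. If $Q\preceq Q^{(i)}\preceq Q/(1-\delta)$, then
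\[
(Q^{(i)})^{-1}+\bar G\succeq(1-\delta)Q^{-1}+\bar G\succeq\big(1-(1-\epsilon)\delta\big)(Q^{-1}+\bar G).
\]
So the same bounds hold for $Q^{(i+1)}$ with $(1-\epsilon)\delta$ in place of $\delta$. Thus $Q^{(i)}\to Q$ and $f_1(Q^{(i)})\to f_1(Q)$.

Each $F_{2i}$ determines the whole second process, so $I(F_1^n;O^n|F_2^n)=\sum_if_1(Q^{(i)})$. The claim follows from Lemma~\ref{lem:code} as $n\to\infty$.
\end{IEEEproof}

\subsection{Independent Noises: The Capacity Region}

\begin{thm}\label{thm:region}
Let each of two receivers have $m$ antennas. Suppose that $K_z=I$, $\rank H=2m$, and $H_1H_2'$ is invertible. There is a finite $P_0$, depending on $H$, such that for all $P\ge P_0$
\begin{equation}\label{eq:region}
\Cr(P)=\bigcup_{Q\succeq0,\ \tr Q\le P}\big\{(R_1,R_2)\ge0:\ R_1\le f_1(Q),\ R_2\le f_2(Q),\ R_1+R_2\le f(Q)\big\}.
\end{equation}
\end{thm}

\begin{IEEEproof}
We claim that, for large $P$ and all $\theta\in(0,1]$, every maximizer in~\eqref{eq:outer} satisfies the hypotheses of Lemma~\ref{lem:two}.

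The claim implies the theorem. The pair given by the lemma meets~\eqref{eq:outer} with equality, and by~\eqref{eq:balance} it lies in the right side of~\eqref{eq:region}. All points of that set also obey~\eqref{eq:outer}. Hence the two sides of~\eqref{eq:region} have the same support function in the directions $(1,\theta)$, and by symmetry in the directions $(\theta,1)$. Both sides are compact, convex, and closed under decreasing the rates, so they coincide.

Suppose the claim fails along a sequence of maximizers $Q$, with $P\to\infty$ and $\theta\to\theta_0$. Put $S=Q_{1|2}$, and write $F_1=BF_2+\tilde F$. Here $\tilde F\sim\N(0,S)$ is independent of $F_2$, and $B$ vanishes on the kernel of $Q_{22}$. Passing to a subsequence, assume $Q/P\to\bar Q$ and $S/P\to\bar S$.

{\it Step 1: $\bar S\succ0$ and $B\to0$.} Up to terms that do not depend on $Q$, twice the objective in~\eqref{eq:outer} is
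\[
(1-\theta)\log\det\frac{G_{11}^{-1}+S}P+\theta\log\det\frac{G^{-1}+Q}P.
\]
Both logarithms are bounded above. At $PQ^\circ$, for any fixed $Q^\circ\succ0$ of trace one, this expression tends to
\[
\psi(Q^\circ):=\log\det Q^\circ_{1|2}+\theta_0\log\det Q^\circ_{22}.
\]

If $\theta_0>0$, it follows that $\bar Q$ is nonsingular and maximizes $\psi$. By the inequality of arithmetic and geometric means, $\bar Q=\diag(I,\theta_0I)/(m(1+\theta_0))$. Hence $\bar S\succ0$ and $B\to0$.

If $\theta_0=0$, it follows that $\log\det\bar S\ge m\log(1/m)$. Hence $\bar S=I/m$ and $\|Q_{22}\|=o(P)$. Because $\theta>0$, the matrix $Q_b=Q-\diag(S,0)$ maximizes $\log\det(G^{-1}+\diag(S,0)+Q_b)$ among positive semidefinite matrices of the same trace. Its range therefore lies in the eigenspace of the smallest eigenvalue of $G^{-1}+Q$. That eigenvalue is at most $\|G^{-1}\|+\|Q_{22}\|=o(P)$. For $x$ in the range of $Q_{22}$, the vector $(Bx,x)$ is in the range of $Q_b$, so
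\[
(Bx)'S(Bx)\le o(P)\big(|Bx|^2+|x|^2\big).
\]
Again $B\to0$.

{\it Step 2: Comparison of the correlations.} Since $S\succ0$, we have $\rho_1(Q)<1$. Let $q_1\ge\cdots\ge q_m$ be the eigenvalues of $Q_{22}$. The numbers $\rho_r^2/(1-\rho_r^2)$ for $Q$ are the eigenvalues of $Q_{22}^{1/2}B'S^{-1}BQ_{22}^{1/2}$. By Step 1,
\begin{equation}\label{eq:small}
\frac{\rho_r(Q)^2}{1-\rho_r(Q)^2}\le o(1)\,\frac{q_r}P.
\end{equation}
For $Q^+$, the matrices that play the roles of $S$ and $B$ are
\[
S^+=(S^{-1}+G_{11})^{-1}\to G_{11}^{-1},\qquad B^+=S^+(S^{-1}B-G_{12})\to-G_{11}^{-1}G_{12}.
\]
Both limits are invertible, so eventually $(B^+)'(S^+)^{-1}B^+\succeq c_1I$ for a constant $c_1>0$. Revealing $\tilde F$ to the observer shows that $Q_{22}^+\succeq Q_{22}(I+c_2Q_{22})^{-1}$, where the constant $c_2$ bounds $\|H_1'B+H_2'\|^2$. Therefore
\begin{equation}\label{eq:large}
\frac{\rho_r(Q^+)^2}{1-\rho_r(Q^+)^2}\ge\frac{c_1q_r}{1+c_2q_r}\ge\frac{c_1q_r}{1+c_2P}.
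\end{equation}
By~\eqref{eq:small} and~\eqref{eq:large}, eventually $\rho_r(Q)\le\rho_r(Q^+)$ for all $r$. This contradiction proves the claim.
\end{IEEEproof}

\subsection{Correlated Noises: An Exact Criterion}

\begin{thm}\label{thm:iff}
For two single-antenna receivers, every $K_z\succ0$, and every $P>0$, we have $C(P)=\Cco(P)$ if and only if
\begin{equation}\label{eq:iff}
f_1(Q^*)+f_2(Q^*)\ge f(Q^*).
\end{equation}
When $Q^*\succ0$, this condition is equivalent to $\rho_1(Q^*)\le\rho_1((Q^*)^+)$.
\end{thm}

\begin{IEEEproof}
Necessity follows from Lemma~\ref{lem:face}. If $Q^*\succ0$, then $G\succ0$. The equivalence then follows from~\eqref{eq:balance}, and sufficiency from Lemma~\ref{lem:two}.

If $Q^*$ is singular and~\eqref{eq:iff} holds, then $f_j(Q^*)>0$ for some $j$, which forces $Q^*=Pe_je_j'$. In that case $\Cco(P)$ is the capacity of receiver $j$ alone.
\end{IEEEproof}

\begin{example}
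Let $K_z=I$ and $G_{11}=G_{22}$, and let the eigenmodes have SNRs $s_1>s_2>0$. The matrices $Q^*$ and $(Q^*)^+$ have eigenvectors $(1,\pm1)'$. Their eigenvalues are $\nu s_r/(1+s_r)$ and $\nu s_r/(1+s_r)^2$, respectively. So feedback achieves the cooperative capacity exactly when
\[
\frac{s_1^2}{(1+s_1)^3}\le\frac{s_2^2}{(1+s_2)^3}.
\]
This holds whenever $s_2\ge2$, that is, whenever the weaker mode has an SNR of at least about 3~dB.
\end{example}

\begin{example}\label{ex:corr}
Let $\rank H=2$. Let $\rho_z$ be the correlation of the noises, and let $\rho_h$ be the cosine of the angle between the rows of $H$. As $P\to\infty$, we have $Q^*/\nu\to K_z^{-1}$ and $(Q^*)^+\to G^{-1}$. Hence $C(P)=\Cco(P)$ for all large $P$ if $|\rho_z|<|\rho_h|$, and $C(P)<\Cco(P)$ for all large $P$ if $|\rho_z|>|\rho_h|$. In the first case, by Fact~\ref{fact:bc}, the gain over the sum capacity without feedback tends to $-\half\log(1-\rho_z^2)$.
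\end{example}

\section{Conclusion}\label{sec:con}

Treating the LQG code as a prediction problem turns code design into the task of realizing a given error covariance with independent processes. For channel matrices of full row rank and independent noises, the water-filling covariance can be realized exactly above a finite power. This gives the feedback sum capacity for any number of receivers. For two receivers with equally many antennas and a generic channel, the same approach gives the whole region at large power.

Several questions are not settled here. The sufficient SNR $30k^3\beta$ is far from the necessary value $k-1$, and we do not know whether its dependence on $\beta$ can be removed. For three or more receivers we determine only the sum capacity, and for correlated noises only under condition (b). For the single-antenna sender of~\cite{AMF}, and more generally when $\rank H<k$, Theorem~\ref{thm:rank} rules out full cooperation at large power with independent noises, but it does not give the sum capacity.

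\appendices

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

The argument is that of~\cite{EG,OL}. Let $M_1$ and $Y_1$ denote the messages and outputs of the first group, and put $U_i=(M_1,Y^{i-1})$. Fano's inequality and the chain rule give
\[
nR_1\le\sum_iI(U_i;Y_{1i})+o(n),\qquad nR_2\le\sum_iI(X_i;Y_i|U_i)+o(n).
\]
Adjoin a uniform time index to $U_i$. We obtain a Markov chain $U\to X\to Y$ with $\E|X|^2\le P+o(1)$ and
\[
R_1\le r_1+o(1),\qquad R_2\le r_2+o(1),\qquad r_1:=I(U;Y_1),\quad r_2:=I(X;Y|U).
\]
Superposition coding achieves $(r_1,r_2)$ without feedback on the degraded BC whose two receivers observe $Y_1$ and $Y$. Fact~\ref{fact:bc} therefore supplies matrices $S_1,S_2\succeq0$ such that $Q=\diag(S_1,0)+S_2$ satisfies
\[
\tr(K_zQ)\le P+o(1),\qquad r_1\le\half\log\det(I+G_{11}S_1)\le f_1(Q),\qquad r_1+r_2\le f(Q).
\]
Since $r_1+\theta r_2=(1-\theta)r_1+\theta(r_1+r_2)$, the lemma follows as $n\to\infty$, by compactness and upper semicontinuity.

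\section{Proof of Lemma~\ref{lem:epi}}\label{app:epi}

We use the entropy form of the geometric Brascamp--Lieb inequality~\cite{Barthe,CC}. It states that if orthogonal projections $\pi_a$ and numbers $c_a>0$ satisfy $\sum_ac_a\pi_a=I$, then $h(V)\le\sum_ac_ah(\pi_aV)$ for every random vector $V$ with finite entropy and second moment. Here $h(\pi_aV)$ is computed on the range of $\pi_a$.

It suffices to prove the lemma without $S$ and then average. Let $u=(\sqrt{p_1},\ldots,\sqrt{p_r})'$, $\delta=\eta/(1-\eta)$, and $\Gamma=I+\delta uu'$. The vectors
\[
b_0=\sqrt\delta\,\Gamma^{-1/2}u,\qquad b_a=\Gamma^{-1/2}e_a\quad(1\le a\le r)
\]
satisfy $\sum_{a=0}^rb_ab_a'=I$, with $|b_0|^2=\eta$ and $|b_a|^2=1-\eta p_a$.

Let $V=(V_1,\ldots,V_r)$ and $\bar V=\sum_a\sqrt{p_a}\,V_a$. Apply the inequality to $(\Gamma^{1/2}\otimes I_n)V$, with the projections onto $b_a\otimes\mathbb{R}^n$ and the weights $|b_a|^2$. This gives
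\[
h(V)-\frac n2\log(1-\eta)\le\eta\Big[h(\bar V)-\frac n2\log(1-\eta)\Big]+\sum_{a=1}^r(1-\eta p_a)\Big[h(V_a)-\frac n2\log(1-\eta p_a)\Big].
\]
Rearrange, and use $-(1-\eta)\log(1-\eta)\ge\eta(1-\eta)$ and $(1-x)\log(1-x)\ge-x$. The result is
\[
\eta\Big[h(\bar V)-\sum_ap_ah(V_a)\Big]\ge-\TC(V_1,\ldots,V_r)-\frac{n\eta^2}2,
\]
which is the claim.

\begin{thebibliography}{99}

\bibitem{AMF} E.~Ardestanizadeh, P.~Minero, and M.~Franceschetti, ``LQG control approach to Gaussian broadcast channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:1102.3214.

\bibitem{VJG} S.~Vishwanath, N.~Jindal, and A.~Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{VT} P.~Viswanath and D.~N.~C. Tse, ``Sum capacity of the vector Gaussian broadcast channel and uplink--downlink duality,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

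\bibitem{WSS} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{CS} G.~Caire and S.~Shamai, ``On the achievable throughput of a multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{EG} A.~El~Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{RP} V.~Ramachandran and S.~R.~B. Pillai, ``Feedback-capacity of degraded Gaussian vector BC using directed information and concave envelopes,'' arXiv:1704.05479, 2017.

\bibitem{OL} L.~H. Ozarow and S.~K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{Kramer} G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

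\bibitem{Elia} N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{GLSW} M.~Gastpar, A.~Lapidoth, Y.~Steinberg, and M.~Wigger, ``Coding schemes and asymptotic capacity for the Gaussian broadcast and interference channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1003.6082.

\bibitem{BSW} S.~Belhadj Amor, Y.~Steinberg, and M.~Wigger, ``MIMO MAC-BC duality with linear-feedback coding schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1404.2584.

\bibitem{Ozarow} L.~H. Ozarow, ``The capacity of the white Gaussian multiple access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{JG} S.~A. Jafar and A.~J. Goldsmith, ``On the capacity of the vector MAC with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{SGK} E.~Sula, M.~Gastpar, and G.~Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1811.09525.

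\bibitem{Lieb} E.~H. Lieb, ``Proof of an entropy conjecture of Wehrl,'' \emph{Commun. Math. Phys.}, vol.~62, 1978.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.

\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.

\end{thebibliography}

\end{document}
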